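\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,microtype,xspace,enumitem,hyperref}
\setlist[itemize]{label=--}
\setlist[enumerate]{label=(\arabic*),leftmargin=*}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}[theorem]{Question}

\newcommand{\clique}{\textsc{Congested Clique}\xspace}
\newcommand{\Crit}{\operatorname{Crit}}

\begin{document}

\begin{titlepage}
\title{Min-Plus Algorithms Need $\Omega(\log\log\log n)$ Rounds\\ to Approximate Weighted Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}

\begin{abstract}
\normalsize
Distances in a weighted undirected graph can be approximated within a constant factor in $O(\log\log\log n)$ rounds of the \clique, and it is open whether a constant number of rounds is enough. We give a negative answer for a restricted class of algorithms, which we define and call \emph{min-plus algorithms}. Such an algorithm improves a matrix of path lengths. In each round, polynomially many machines each read a near-linear number of entries and compute all shortest paths among them. A leader, which also sees a near-linear number of entries per round, chooses the thresholds that decide what the machines read. A dense distance product takes one round, and filtering and spanner construction take a constant number. We prove:
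\begin{itemize}
\item Every randomized min-plus algorithm needs $(\frac13-o(1))\log\log\log n$ rounds to approximate the distance between two given nodes within any constant factor. In $T$ rounds its approximation factor is $\Omega\bigl((\log n)^{8^{-T-3}}/T\bigr)$. This holds for integer weights of at most $\log n$, and uses no conjecture.
\item The known trade-off, a factor $O\bigl((\log n)^{2^{-T}}\bigr)$ for all pairs in $O(T)$ rounds, can be achieved by a min-plus algorithm with $n^2$ machines, on connected graphs with polynomially bounded weights.
\end{itemize}
Constant-factor approximation thus has round complexity $\Theta(\log\log\log n)$ in this class. For unrestricted \clique algorithms the question remains open.
\end{abstract}
\end{titlepage}

\setcounter{page}{2}
\setcounter{tocdepth}{2}
\tableofcontents
\clearpage

\section{Introduction}

In the \clique, each of $n$ nodes knows its incident edges in an input graph, and every pair of nodes can exchange $O(\log n)$ bits per round. We study how many rounds are needed to approximate distances in a weighted undirected graph. The known upper bound has fallen from polynomial to triply logarithmic in $n$. We show that the method behind this progress, in a precise formulation given below, cannot take it further.

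\subsection{The round complexity of approximate distances}

Censor-Hillel, Dory, Korhonen and Leitersdorf~\cite{CDKL} obtained the first constant-factor approximation of all-pairs shortest paths (APSP) in polylogarithmically many rounds. Their algorithms are built from sparse and filtered matrix products over the min-plus semiring, which give nearest neighbors and hopsets. Dory and Parter~\cite{DP} reduced the time to $\mathrm{poly}(\log\log n)$ for unweighted graphs. Constant-round spanner constructions~\cite{DFKL,CZ} give an $O(\log n)$-approximation in $O(1)$ rounds.

Bui, Chandra, Chang, Dory and Leitersdorf~\cite{BCCDL} combined these tools with a routine that lists long paths in sparse graphs. For weighted graphs, they obtain a factor $O((\log n)^{2^{-T}})$ in $O(T)$ rounds, and a constant factor in $O(\log\log\log n)$ rounds. The latter bound was recently derandomized~\cite{CDMV}. The following question is posed in~\cite{BCCDL}.

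\begin{question}\label{q:main}
Does a constant number of rounds suffice for a constant-factor approximation of APSP?
\end{question}

An unrestricted negative answer is beyond current techniques, since it would give new lower bounds for constant-depth threshold circuits~\cite{DKO}. We can, however, ask whether the available tools are enough. The algorithms above share a pattern. They maintain lengths of actual paths, send a near-linear number of them to each machine, and let the machine add and compare what it receives. A small shared structure, such as a spanner or a set of pivots, guides the choice of what to send.

\subsection{Our contributions}

\paragraph{Min-plus algorithms.}
We turn this pattern into a model, defined formally in Section~\ref{sec:prelim}. The state is a matrix $D$ of path lengths, which starts as the weight matrix. In each round, a \emph{leader} selects and learns up to $S$ entries of $D$. It may ask, for example, for the smallest entries of each row, or for a random sample of the entries below some value. In the same round, each of many \emph{workers} reads up to $S$ entries and computes all distances in the graph that they form. Then $D$ is updated with all the results. The entries read by a worker are specified by thresholds, which may depend arbitrarily on everything the leader has learned so far. We call $S$ the \emph{load}.

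One application of Lenzen's routing scheme~\cite{Lenzen} serves $n$ workers with load $O(n)$. Our lower bound allows any polynomial number of workers and load $n2^{\sqrt{\log n}}$, and it does not charge for collecting their results. In particular, an exact distance product of dense matrices takes a single round, so no improvement in the cost of such products can circumvent the bound.

The model also has real restrictions. Machines receive only path lengths, and not, say, linear sketches or exact counts. Routing cannot depend on private information of a machine other than the leader.

\paragraph{Lower bound.}
Our main result is the following. Logarithms are in base $2$.

\begin{theorem}\label{thm:lower}
For every $c\ge1$ there is a constant $C$ such that the following holds. Consider a randomized min-plus algorithm with $T\ge1$ rounds, at most $n^c$ workers and load at most $n2^{\sqrt{\log n}}$. Suppose that on every undirected $n$-node graph with integer weights in $[1,\log n]$, it computes an $\alpha$-approximation of the distance between two given nodes with probability at least $2/3$. Then
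\[
\alpha\ \ge\ \frac{(\log n)^{8^{-T-3}}}{CT}\,.
\]
In particular, every constant $\alpha$ requires $T\ge(\frac13-o(1))\log\log\log n$.
\end{theorem}

The bound therefore also applies to min-plus algorithms for single-source, multi-source and all-pairs distances. It applies as well to those that construct a hopset with constant stretch and hopbound whose edges are entries of $D$, since constantly many further products turn such a hopset into approximate distances.

\paragraph{A matching algorithm.}
We do not claim that published algorithms run in our model line by line. Instead, we prove that the model is strong enough to reach the best known trade-off, by adapting the algorithm of~\cite{BCCDL}.

\begin{theorem}\label{thm:upper}
For every integer $T\ge1$, there is a min-plus algorithm with $O(T)$ rounds, $n^2$ workers and load $O(n\log^3n)$ that w.h.p.\ computes an $O((\log n)^{2^{-T}})$-approximation of APSP in connected undirected graphs with polynomially bounded positive integer weights. In particular, it reaches a constant factor in $O(\log\log\log n)$ rounds.
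\end{theorem}

Hence the triple logarithm is the exact order of complexity for min-plus algorithms with polynomially many workers. A positive answer to Question~\ref{q:main} must use an operation outside this class.

\subsection{Our techniques}

\paragraph{Why pointer chasing is not enough.}
A natural attempt is to hide a path among $n^{1+\gamma}$ edges, which is more than a machine can read. However, a worker holds an $n^{-\gamma}$ fraction of the edges, so among polynomially many workers one holds any given $O(1/\gamma)$ of them. Moreover, if $\gamma$ is a constant and the edges are spread evenly, then contracting neighborhoods leaves a polynomially smaller graph. Such a graph has a spanner of constant stretch that fits in one machine. Our hard graphs therefore have many levels, whose exponents $\gamma_j$ are very different.

\paragraph{Hidden addresses.}
A \emph{link} of level $j$ is a connection whose length depends on one edge of a large high-girth \emph{table}. We call this edge the \emph{address} of the link. The two ends of the link are joined to the address by two \emph{wires}, which are paths of links of level $j-1$. If the addressed edge is present the link is short, and otherwise it is much longer. To find the address one must follow the wires, and for this one must first read addresses one level down. The two given nodes are the ends of a single link of level $T$.

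\paragraph{Noise.}
To keep long links long, different wires must be far apart. This creates a weakness, as a few short links of a wire might be enough to recognize it, and workers can guess a few addresses. We remove the weakness by adding random table edges, which make other links short by accident. The noise is dense enough to explain any set of short links that a worker can guess, and too sparse to connect two wires. These requirements can be met with $\gamma_{j-1}=\gamma_j^{\Theta(1)}$. Between $\gamma_T=\Theta(1)$ and $\gamma_1=(\log n)^{-\Theta(1)}$ this leaves room for $\Theta(\log\log\log n)$ levels.

\paragraph{One level per round.}
We plant a short path, and show that after $t$ rounds two things hold. The view of the leader does not depend on the planted edges of level $t$ or above, and each entry of $D$ needs only a few of these edges. For the induction step, we delete all planted edges of level at least $t$ except those needed for certain entries. The graph that remains can be explained as noise, with no planted path at all. In that explanation the planted addresses above level $t$ are independent of the graph, so a machine is unlikely to have read them.

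\subsection{Additional related work}

\paragraph{Lower bounds for distances.}
Approximating APSP within a factor below $2$ is as hard as Boolean matrix multiplication~\cite{DHZ}. For exact APSP in the \clique, algorithms that only add and take minima need $\Omega(n^{1/3})$ rounds~\cite{CP}; see also~\cite{CKKLPS}. Both arguments concern the amount of communication in one product, whereas ours concerns the number of adaptive steps. We know of no earlier super-constant lower bound for constant-factor distances in a class of algorithms that attains the trade-off of~\cite{BCCDL}. Recent upper bounds for the related MPC model appear in~\cite{CDMV,CQ}.

\paragraph{Restricted parallel models.}
The closest model to ours is the tuple-based MPC model of Beame, Koutris and Suciu~\cite{BKS}, who prove round lower bounds for path queries and connectivity. There, routing depends only on the tuple and on data received in the first round. Our leader gathers new information in every round, as the algorithm of Theorem~\ref{thm:upper} requires.

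\paragraph{Proof ideas.}
Tracking how much of a planted subgraph each intermediate value depends on is an idea from Rossman's lower bound for clique detection~\cite{Rossman}. Recursive graphs with one weight per level are used for hopset lower bounds by Abboud, Bodwin and Pettie~\cite{ABP}. Hidden pointers are a standard source of lower bounds for streaming distance computation~\cite{GO}.

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
Graphs are undirected, with node set $V$, $|V|=n$, and positive integer weights. We write $d(u,v)$ for the distance. An $\alpha$-approximation of it is a number in $[d(u,v),\alpha d(u,v)]$. A \emph{position} is a pair $(u,v)\in V\times V$. We write w.h.p.\ for probability $1-n^{-b}$, where the constant $b$ is as large as we wish.

\paragraph{The model.}
A \emph{min-plus algorithm} with load $S\ge n$ has a random string, a \emph{transcript}, which is initially empty, and a symmetric matrix $D_t$. The matrix $D_0$ is the weight matrix, with $0$ on the diagonal and $\infty$ for non-edges. In round $t$, the algorithm chooses queries and thresholds as arbitrary functions of the random string and the transcript of the first $t-1$ rounds. The round then runs as follows.

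\begin{oframed}
\begin{enumerate}
\item \emph{Leader.} A query consists of an integer $k$ and a priority function $\pi(u,v,x)\in\mathbb R\cup\{\infty\}$ that is nondecreasing in $x$. It returns the $k$ positions of smallest finite priority $\pi(u,v,D_{t-1}[u,v])$, or all such positions if there are fewer, together with their entries. Ties are broken by a fixed order of the positions. The numbers $k$ in a round sum to at most $S$. The answers are appended to the transcript.
\item \emph{Workers.} Worker $i$ has a threshold $\theta_i(u,v)\in\mathbb R\cup\{\pm\infty\}$ for each position. It reads the positions with $D_{t-1}[u,v]\le\theta_i(u,v)$, and regards their entries as a weighted undirected graph $H_i$.
\item \emph{Update.} Set $D_t[u,v]=\min\{D_{t-1}[u,v],\ \min_i d_{H_i}(u,v)\}$.
\end{enumerate}
\end{oframed}

A worker \emph{overflows} if it reads more than $S$ positions in a round. We require that on every input, an overflow occurs with probability at most $1/n$. After the last round $T$, node $v$ outputs an arbitrary function of the random string, the transcript and row $v$ of $D_T$. A \emph{machine} is the leader or a worker, and the leader \emph{reads} the positions returned by its queries. Note that $D_t[u,v]\ge d(u,v)$ at all times.

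\section{The hard graphs}\label{sec:graphs}

\subsection{Parameters}

Fix $T\ge1$, $c\ge1$ and a power of two $K\ge\max\{2^{10},c,T+3\}$. For $0\le j\le T$, let $K_j=K^{8^{T-j}}$, so that $K_T=K$ and $K_{j-1}=K_j^8$. In Sections~\ref{sec:graphs} and~\ref{sec:lower} we assume that
\begin{equation}\label{eq:n}
\log n\ge K_0^{20}.
\end{equation}
For $1\le j\le T$, let
\[
m_j=K_{j-1}^4,\qquad g_j=m_j/K_j,\qquad \lambda_j=m_j+2g_j .
\]
Define $h_T=1$, $h_{j-1}=2\lambda_jh_j$ and $h=\sum_{j=0}^Th_j$. Since $\lambda_j\le2K_{j-1}^4$, induction gives $h_j\le K_j^5$. We also have $2\sum_{j\ge1}h_j\le h_0$. The weights we use are
\[
w_j=h_0/h_j\quad(0\le j\le T)\qquad\text{and}\qquad W=Kh_0\le K_0^6\le\log n .
\]
Let $N=2^\ell$, where $\ell$ is the largest multiple of $K_0^7$ with $3hN\le n$, and let
\[
M_j=N^{1-1/(2K_j^2)},\qquad B_j=N^{1/K_j},\qquad Q_j=N^{1/K_j^3}.
\]
These numbers are powers of two, and so is $M_j^{1/m_j}$ for $j\ge1$.

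We collect all small factors in $\Lambda=2^{K_0^8}$. It is at least each of $n/N$, $8^h$, $W^{h+1}$ and $3h(\lambda_j+1)^24^{m_j}$. By~\eqref{eq:n} we have $\ell\ge\frac12\log n$, and therefore
\begin{equation}\label{eq:small}
\Lambda\le N^{1/K_0^{11}},\qquad n2^{\sqrt{\log n}}\cdot W^{h+1}\le N^{1+1/K_0^9}.
\end{equation}
Our error probabilities are measured in units of $\eta=\Lambda N^{-1/K_0}\le2^{-K_0}$.

\begin{claim}\label{cl:girth}
For $1\le j\le T$, there is a bipartite graph $\Gamma_j$ with $B_j$ nodes per side, at least $B_j^{1+1/K_j}$ edges, and no cycle of length at most $K_j$.
\end{claim}

\begin{proof}
This is the usual deletion argument. Keep each pair with probability $2B_j^{1/K_j-1}$. In expectation, there are $2B_j^{1+1/K_j}$ edges and at most $K_j2^{K_j}B_j\le B_j^{1+1/K_j}$ short cycles. Delete an edge from each short cycle.
\end{proof}

\subsection{Construction}

\paragraph{Slots, routers and tables.}
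A \emph{slot} consists of two disjoint sets of nodes, its \emph{terminals}, and a set of pairs between them, its \emph{links}. Links are not in general edges of the graph. There is one slot of level $T$. It has terminals $s,s'$ and one link, the \emph{root}.

Each slot of level $j\ge1$ has its own left and right \emph{router}, both on new nodes. A router has layers $0,\dots,\lambda_j$. Each layer has $M_j$ nodes, labeled by the strings of $m_j$ digits over an alphabet of size $M_j^{1/m_j}$. Layers $i-1$ and $i$ are the terminals of a slot of level $j-1$, whose links are as follows.
\begin{itemize}
\item If $g_j<i\le g_j+m_j$, they join all labels that agree outside digit $i-g_j$.
\item Otherwise, they join equal labels.
\end{itemize}
A router is thus a butterfly, extended at both ends by disjoint paths of $g_j$ links. We call these paths \emph{tails}. From each node of layer $0$ to each node of layer $\lambda_j$ there is a unique path of $\lambda_j$ links.

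The \emph{table} of the slot is a bipartite graph between the last layers of its two routers. It is a disjoint union of $M_j/B_j$ copies of $\Gamma_j$, called \emph{blocks}. Its number of edges is at least
\begin{equation}\label{eq:table}
M_jB_j^{1/K_j}=N^{1+1/(2K_j^2)}.
\end{equation}
A slot of level $0$ has no routers, and its table is its set of links.

There are $h_j$ slots of level $j$, and at most $3hN$ nodes. We add further nodes to reach exactly $n$.

\paragraph{Random choices.}
A \emph{configuration} $\omega$ consists of the following independent choices.
\begin{itemize}
\item Each link of level $j\ge1$ has a left and a right \emph{port}, chosen uniformly from layer $0$ of the two routers of its slot. It has an \emph{address}, which is a uniformly chosen edge of the table of its slot. It also has a fair \emph{coin} in $\{0,1\}$.
\item Each table edge of level $j\ge0$ has a \emph{noise bit}, which is $1$ with probability $1/Q_j$.
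\end{itemize}
The address of a link of level $0$ is the link itself. A link of level $j\ge1$ has two \emph{wires}, one in each router. These are the paths of $\lambda_j$ links from its ports to the ends of its address.

\paragraph{The graphs.}
We define two graphs, $G^+(\omega)$ and $G^-(\omega)$, by the following procedure. The root is \emph{active} when we build $G^+$, and is not active when we build $G^-$.

\begin{oframed}
\begin{enumerate}
\item For $j=T,\dots,1$: a link of level $j$ is \emph{wired} if it is active or its coin is $1$. A link of level $j-1$ is \emph{active} if it lies on a wire of a wired link.
\item The \emph{footprint} of a link of level $j\ge1$ consists of its ports and, if it is wired, all nodes of its wires. Two distinct links of the same slot of level $j\ge1$ \emph{conflict} if
\begin{itemize}
\item their footprints contain nodes of the same router whose labels differ in at most $g_j$ digits, or
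\item both are wired and their addresses are in the same block.
\end{itemize}
A link is \emph{good} if it has no conflict. All links of level $0$ count as wired and good.
\item For each good link of level $j\ge1$, join its left end to its left port, and its right end to its right port, by \emph{connector} edges of weight $1$.
\item Include a table edge of level $j$, with weight $w_j$, if its noise bit is $1$ or it is the address of an active link.
\item Join every remaining pair of nodes by an edge of weight $W$.
\end{enumerate}
\end{oframed}

We call edges of weight $W$ \emph{absent}, and to \emph{remove} an edge means to raise its weight to $W$. Observe that the graph does not depend on the addresses of links that are not wired.

\paragraph{The planted path.}
The \emph{planted links} are the root, the links on its wires, the links on their wires, and so on. They are determined by the ports and addresses alone, and each slot has exactly one. Let $P$ be the set of their addresses, which we identify with the set of slots. We write $P_j$ for its elements of level $j$, and define $P_{<j}$, $P_{>j}$ and so on accordingly. All planted links are active in $G^+$. For $Y\subseteq P$, let $G_Y$ be $G^+$ with the edges of $P\setminus Y$ removed. In the rest of this section, the words active, wired and good refer to $G^+$.

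\subsection{Distances}

We call $\omega$ \emph{clean} if all planted links are good. A link is \emph{noisy} if it is wired and good and its address has noise bit $1$. We call $\omega$ \emph{quiet} if, for all $j\ge1$, every simple path of $g_j$ links in a router of a level-$j$ slot has fewer than $g_j/2$ noisy links.

\begin{lemma}\label{lem:typical}
A random configuration is clean and quiet with probability at least $1-2\eta$.
\end{lemma}

\begin{proof}
A slot of level $j<T$ has at most
\[
M_{j+1}^{1+1/m_{j+1}}\le N^{1-1/(2K_{j+1}^2)+1/K_j^4}\le N^{1-4/K_j}
\]
links, and the last bound is trivial for $j=T$.

Consider a slot of level $j\ge1$. Fix all choices for the higher levels. This determines the planted link $e$ of the slot. Fix also the choices for its other links, which determines their footprints. The address of $e$ lies in a uniformly random block, so each of its ends takes any given label with probability at most $B_j/M_j$. The label of a node on a wire of $e$ consists of a prefix of such a label and a suffix of the uniform label of a port. Hence it too takes any given value with probability at most $B_j/M_j$. At most $2^{m_j}N^{1/K_j}$ labels are within $g_j$ digits of a given one. So $e$ has a conflict with probability at most
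\[
N^{1-4/K_j}\cdot\frac{B_j}{M_j}\cdot\Bigl(1+2(\lambda_j+1)^22^{m_j}N^{1/K_j}\Bigr)\le\frac{\Lambda}{h}N^{-1/K_j}.
\]
The sum over all slots is at most $\eta$.

Next, fix everything except the noise bits. Distinct links that are wired and good have distinct addresses. Those of level $j-1$ are thus noisy independently, with probability $1/Q_{j-1}$. A router has at most $(\lambda_j+1)N\cdot2^{g_j}N^{1/K_j}$ paths of $g_j$ links. A simple one has at least $g_j/2$ noisy links with probability at most $2^{g_j}Q_{j-1}^{-g_j/2}=2^{g_j}N^{-K_j^7/2}$. A union bound over these paths and over at most $2h$ routers gives at most $\Lambda/N\le\eta$.
\end{proof}

The \emph{gadget} of a slot consists of the connectors and non-absent table edges of the slot and of all slots nested in it. Its nodes other than the terminals of the slot are incident to no other non-absent edges. A \emph{passage} through a slot is a simple path in its gadget, of weight less than $W$, that joins two distinct terminals and visits no other terminal of the slot.

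\begin{lemma}\label{lem:passage}
Let $\omega$ be quiet. In $G_{P_{<T}}$, every passage through a slot of level $j$ joins the two ends of a link $e$ of that slot which is wired and good. If the address of $e$ is absent, the passage has weight at least $K_jw_j$.
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=0$, a passage is a single table edge that is not absent, so the claim holds.

Let $j\ge1$. A passage begins with a connector of a good link $e$, say the left one, and it ends with a connector. The remainder splits into table edges of this slot and passages through slots of level $j-1$. By induction, replacing the latter by links gives a simple path $\Pi$ of router links and table edges, all of whose links are wired and good. Both ends of $\Pi$ are in layer $0$ of a router. They are distinct, since good links do not share ports.

We first show that $\Pi$ has no $g_j$ consecutive links that are not active. At least half of these links would not be noisy. Their addresses would be absent, since a link that is wired and good does not share its address with another active link. By induction, the weight of the passage would then be at least
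\[
\frac{g_j}{2}K_{j-1}w_{j-1}=\frac{K_{j-1}h_0}{4(K_j+2)h_j}\ge\frac{K_j^8h_0}{8K_j^6}\ge W,
\]
which is a contradiction.

The inner nodes of a tail have degree two, so $\Pi$ traverses a tail entirely or not at all. The same is true of every wire. Therefore, each tail traversed by $\Pi$ lies on a wire of a wired link.

We now follow $\Pi$. It starts with the tail at the left port of $e$. Since $e$ is good, the wire containing this tail belongs to $e$, so $e$ is wired. Whenever $\Pi$ leaves this wire, it reaches an active link within fewer than $g_j$ steps, each of which changes at most one digit. Since $e$ is good, that active link is again on the wire of $e$. It follows that the next tail of $\Pi$ is the last tail of this wire, and $\Pi$ arrives at the left end $u$ of the address $\{u,v\}$ of $e$.

From there, $\Pi$ follows table edges in the block of $u$. It leaves the block through a tail that belongs to a wired link whose address is in this block. This link is $e$, so $\Pi$ leaves at $v$. The same reasoning in the right router takes $\Pi$ to the right port of $e$, and the passage ends at the right end of $e$.

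Finally, $\Pi$ contains a path from $u$ to $v$ in a copy of $\Gamma_j$. If $\{u,v\}$ is absent, this path has at least $K_j$ edges, by Claim~\ref{cl:girth}.
\end{proof}

\begin{lemma}\label{lem:gap}
If $\omega$ is clean and quiet, then $d(s,s')\le(T+2)h_0$ in $G_P$, and $d(s,s')=Kh_0$ in $G_{P_{<T}}$.
\end{lemma}

\begin{proof}
In $G_P$, the addresses and connectors of the planted links form a path from $s$ to $s'$. Its weight is $\sum_{j\ge0}h_jw_j+2\sum_{j\ge1}h_j\le(T+2)h_0$.

In $G_{P_{<T}}$, a simple path from $s$ to $s'$ of weight less than $W$ would be a passage through the top slot. The address of the root is absent, so by Lemma~\ref{lem:passage} this path would weigh at least $K_Tw_T=W$.
\end{proof}

\section{The lower bound}\label{sec:lower}

We show that after $T$ rounds the leader is unlikely to distinguish the two graphs of Lemma~\ref{lem:gap}. Fix a min-plus algorithm with at most $n^c$ workers and load $S\le n2^{\sqrt{\log n}}$. For each position, add a worker that always reads just that position. This does not change the execution, and it ensures that every off-diagonal entry of $D_t$ is attained by some worker. There are now at most $n^{c+2}\le N^{c+3}$ workers.

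Until Section~\ref{sec:conclusion}, the random string is fixed. All inputs are complete graphs with weights in $[1,W]$.

\subsection{Critical edges}

Run the algorithm on an input $Z$, and record the thresholds of the first $t$ rounds. For a set $R$ of edges, let $D_t^{Z,R}$ be the matrix computed with these same thresholds when the edges of $R$ are removed.

\begin{lemma}\label{lem:monotone}
With the thresholds fixed, $D_t$ is entrywise nondecreasing in the edge weights. Moreover, for each position $(u,v)$ and each $R$, there is a set $C(R)$ of at most $W$ edges such that
\[
D_t^{Z,R'}[u,v]\le D_t^{Z,R}[u,v]\qquad\text{for all $R'$ disjoint from $C(R)$.}
\]
\end{lemma}

\begin{proof}
When entries decrease, a worker reads more positions and smaller values. This gives the first claim, by induction on $t$.

All entries are at most $W$, so if $D_t^{Z,R}[u,v]=W$ we take $C(R)=\emptyset$. Otherwise, the entry is an input weight or a sum of earlier entries read by one worker. Expand these entries recursively. We obtain a walk of weight less than $W$, and we let $C(R)$ be its set of edges. None of them is in $R$. If none is in $R'$ either, then by induction no entry in the expansion increases, and each still meets its threshold.
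\end{proof}

An edge $f$ is \emph{critical} for machine $i$ in round $t+1$ on input $Z$ if $i$ reads a position $(u,v)$ in that round such that
\[
D_t^{Z,R\cup\{f\}}[u,v]>D_t^{Z,R}[u,v]\qquad\text{for some $R$ with $|R|<h$.}
\]
Let $\Crit_{t,i}(Z)$ be the set of these edges, or the empty set if $i$ overflows. This set is a function of $Z$, and its definition does not refer to the planted path.

\begin{lemma}\label{lem:critical}
We have $|\Crit_{t,i}(Z)|\le N^{1+1/K_0^9}$.
\end{lemma}

\begin{proof}
Fix one of the at most $S$ positions that are read. Consider the tree with root $\emptyset$, in which the children of a set $A$ with $|A|<h-1$ are the sets $A\cup\{f'\}$ for $f'\in C(A)\setminus A$. It has at most $W^h$ nodes.

Suppose that $R$ shows $f$ to be critical through this position. Descend from the root by adding edges of $R$, as long as this is possible. We stop at a set $A\subseteq R$ with $C(A)\cap R=\emptyset$, because the set $C(A)$ constructed above is disjoint from $A$. If $f\notin C(A)$, then Lemma~\ref{lem:monotone} gives
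\[
D_t^{Z,R\cup\{f\}}[u,v]\le D_t^{Z,A}[u,v]\le D_t^{Z,R}[u,v],
\]
a contradiction. So $f\in C(A)$. Each position thus accounts for at most $W^{h+1}$ critical edges, and~\eqref{eq:small} completes the proof.
\end{proof}

\subsection{Hiding the addresses}

The next lemma says that when most planted edges of level $t$ are removed, the planted edges above that level cannot be located. This holds even for an observer who sees the entire graph.

\begin{lemma}\label{lem:hiding}
Let $0\le t<T$. Fix a set $F$ of slots of level at least $t$, of which $x$ have level $t$ and $q$ have a higher level. Let $\Phi$ map each graph to a set of at most $N^{1+1/K_0^9}$ edges. Then
\[
\Pr\bigl[\omega\text{ is clean and }F\cap P_{>t}\subseteq\Phi(G_{P_{<t}\cup F})\bigr]\le4^h\,Q_t^{\,x}\,N^{-q/(3K_{t+1}^2)}.
\]
\end{lemma}

\begin{proof}
We first explain the graph without an active root. Obtain $\omega^*$ from $\omega$ by overwriting the following bits.
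\begin{itemize}
\item The coins of the planted links above level $t$ become $0$. If $t\ge1$, the coins of the planted links of level $t$ become $1$.
\item The noise bits of the edges of $F$ become $1$, and those of $P_{\ge t}\setminus F$ become $0$.
\end{itemize}
We claim that if $\omega$ is clean, then
\begin{equation}\label{eq:explain}
G^-(\omega^*)=G_{P_{<t}\cup F}(\omega),
\end{equation}
and no planted link above level $t$ is wired in $G^-(\omega^*)$.

To see this, compare the constructions of $G^-(\omega^*)$ and $G^+(\omega)$ from the top down. In $G^+(\omega)$, a planted link other than the root lies on a wire of exactly one wired link, namely the planted one above it, because that link is good. So the only changes are that the planted links of level at least $t$ stop being active, and those above level $t$ stop being wired. The planted links have no conflicts in either construction, and all other conflicts are unchanged. Hence the connectors are the same. An edge of $P_{\ge t}$ is not the address of any other active link, so in $G^-(\omega^*)$ it is present exactly when its noise bit is $1$. All other table edges are unchanged. This proves the claim.

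Let $\mathcal E$ be the set of configurations $\omega$ in which no planted link above level $t$ is wired in $G^-(\omega)$, and $F\cap P_{>t}\subseteq\Phi(G^-(\omega))$. By the claim, the event of the lemma implies $\omega^*\in\mathcal E$. Given the ports and addresses, the overwritten bits are at fixed locations. The configuration $\omega^*$ is then distributed as $\omega$ conditioned on these bits having their new values. Write $j(f)$ for the level of a slot $f$. The conditioning has probability at least $4^{-h}\prod_{f\in F}Q_{j(f)}^{-1}$, so
\[
\Pr[\omega^*\in\mathcal E]\le4^h\prod_{f\in F}Q_{j(f)}\cdot\Pr[\omega\in\mathcal E].
\]

It remains to bound $\Pr[\omega\in\mathcal E]$. Reveal all ports, coins and noise bits. Then reveal, from the top down, the addresses of the links that are wired in $G^-(\omega)$. This determines $\Phi(G^-(\omega))$, and all other addresses are still independent and uniform. Now reveal the planted links above level $t$ and their addresses, again from the top down. If one of these links is wired, then $\mathcal E$ fails. Otherwise each address is a fresh random choice. By~\eqref{eq:table}, an address of level $j$ belongs to $\Phi(G^-(\omega))$ with probability at most $N^{1/K_0^9-1/(2K_j^2)}$. For $j>t$,
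\[
Q_j\cdot N^{1/K_0^9-1/(2K_j^2)}\le N^{-1/(3K_j^2)}\le N^{-1/(3K_{t+1}^2)}.
\]
Multiplying over the $q$ slots of $F$ above level $t$ gives the lemma.
\end{proof}

Let $r_t=4(c+4)K_t^2$. For $0\le t<T$, we say that level $t$ \emph{leaks} if there are a machine $i$ and a set $F\subseteq P_{\ge t}$ such that, with $q=|F\cap P_{>t}|$,
\begin{enumerate}
\item $F\cap P_{>t}\subseteq\Crit_{t,i}(G_{P_{<t}\cup F})$,
\item $|F\cap P_t|\le r_tq$, and
\item $q\ge1$ if $i$ is the leader, and $q>r_{t+1}$ if $i$ is a worker.
\end{enumerate}

\begin{lemma}\label{lem:leak}
The probability that $\omega$ is clean and level $t$ leaks is at most $2\eta$.
\end{lemma}

\begin{proof}
Fix $i$ and $F$, and apply Lemma~\ref{lem:hiding} with $\Phi=\Crit_{t,i}$, as Lemma~\ref{lem:critical} permits. Since $K_t=K_{t+1}^8$ and $K_{t+1}\ge\max\{2^{10},c\}$,
\[
Q_t^{r_t}=N^{4(c+4)/K_t}\le N^{1/(12K_{t+1}^2)}.
\]
So the probability for this pair is at most $4^hN^{-q/(4K_{t+1}^2)}$. There are at most $2^h$ sets $F$. The leader therefore contributes at most $8^hN^{-1/(4K_{t+1}^2)}\le\eta$. The workers together contribute at most $8^hN^{c+3}N^{-(c+4)}\le\eta$.
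\end{proof}

\subsection{One level per round}

For $Y\subseteq P$, write $D_t^Y$ for the matrix after $t$ rounds on input $G_Y$.

\begin{lemma}\label{lem:induction}
Suppose that no level leaks, and that no worker overflows on any of the inputs $G_Y$. Then the following hold for $0\le t\le T$.
\begin{enumerate}[label=(\Alph*)]
\item The transcript of the first $t$ rounds is the same on all inputs $G_Y$ with $Y\supseteq P_{<t}$.
\item For every $Y\supseteq P_{<t}$ and every position $(u,v)$, there is a set $F\subseteq Y\setminus P_{<t}$ with $|F|\le r_t$ and $D_t^{P_{<t}\cup F}[u,v]=D_t^Y[u,v]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t=0$, the transcript is empty and each entry depends on a single edge. Assume both statements for some $t<T$.

By (A), the queries and thresholds of the first $t+1$ rounds are the same for all $Y\supseteq P_{<t}$. By Lemma~\ref{lem:monotone}, the matrices $D_t^Y$ and $D_{t+1}^Y$ can only decrease as such a $Y$ grows. We call an inclusion-minimal set $F$ as in (B) a \emph{support} of the position for $Y$. Removing any edge of a support from $G_{P_{<t}\cup F}$ increases the entry.

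\textbf{The leader.} Consider a position returned by a query of round $t+1$ on $G_P$, and let $F$ be a support of it for $P$. On $G_{P_{<t}\cup F}$ this position has the same entry, and no other entry is smaller than on $G_P$. Priorities are nondecreasing in the entries, so the query still returns the position. All edges of $F$ are thus critical for the leader on this input, with $R=\emptyset$. As $|F|\le r_t$ and level $t$ does not leak, we get $F\subseteq P_t$.

Consequently, every position returned on $G_P$ has the same entry on all $G_Y$ with $Y\supseteq P_{\le t}$, and the other entries can only be larger. Each query has the same answer on all these inputs. This is (A) for $t+1$.

\textbf{The workers.} Fix $Y\supseteq P_{\le t}$ and a worker $i$. For each position $(u,v)$ that $i$ reads in round $t+1$ on $G_Y$, choose a support $F_{uv}$ for $Y$. Let $U=P_{>t}\cap\bigcup F_{uv}$. We claim that $|U|\le r_{t+1}$.

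Suppose not. Select supports one at a time, each containing a new edge of $U$, until their union $F$ has $q>r_{t+1}$ edges of $U$. We select at most $q$ supports, so $|F\cap P_t|\le r_tq$. For a selected $F_{uv}$ we have $P_{<t}\cup F_{uv}\subseteq P_{<t}\cup F\subseteq Y$. The position $(u,v)$ therefore has the same entry on $G_{P_{<t}\cup F}$ as on $G_Y$, and $i$ reads it. Every edge of $F_{uv}$ is then critical for $i$ on $G_{P_{<t}\cup F}$, with $R=F\setminus F_{uv}$. So level $t$ leaks, which is a contradiction.

The set $P_{\le t}\cup U$ is contained in $Y$ and contains all the supports. On $G_{P_{\le t}\cup U}$, worker $i$ thus reads the same positions and entries as on $G_Y$. Now consider any off-diagonal entry of $D_{t+1}^Y$, and let $i$ be a worker that attains it. This entry is no larger on $G_{P_{\le t}\cup U}$, and by monotonicity it is no smaller. The set $U$ proves (B) for $t+1$.
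\end{proof}

\subsection{Conclusion}\label{sec:conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that the algorithm has $T_0$ rounds and approximation factor $\alpha$. In one more round, the leader can read the row of the node that outputs the estimate. After $T=T_0+1$ rounds, the estimate is thus determined by the transcript and the random string.

Let $K$ be the least power of two larger than $\max\{2^{10},c,\alpha(T+2),T+3\}$. Then $K\le C\alpha T_0$ for a constant $C$ that depends only on $c$. Assume for contradiction that $(C\alpha T_0)^{8^{T_0+3}}\le\log n$. Since $20\cdot8^T\le8^{T_0+3}$, condition~\eqref{eq:n} holds.

Choose $\omega$ and the random string independently, with $s,s'$ as the two given nodes. There are $2^h$ inputs $G_Y$, so the probability of an overflow on any of them is at most $2^h/n\le\eta$. Combine this with Lemmas~\ref{lem:typical} and~\ref{lem:leak}. With probability at least $1-(2T+3)\eta>2/3$, the configuration is clean and quiet, and Lemma~\ref{lem:induction} applies. In that case the algorithm gives the same estimate on $G_P$ and on $G_{P_{<T}}$. By Lemma~\ref{lem:gap}, the two distances differ by a factor of at least $K/(T+2)>\alpha$, so one of the estimates is wrong.

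On the other hand, each estimate is wrong with probability at most $1/3$. This is a contradiction, and the stated bound on $\alpha$ follows. Rearranging it gives
\[
3T_0\ge\log\log\log n-\log\log(C\alpha T_0)-9,
\]
which is the claim for constant $\alpha$.
\end{proof}

\section{A matching algorithm}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. The algorithm follows the plan of~\cite{BCCDL}: a coarse approximation gives small exact balls, path listing enlarges them, and a spanner on their centers gives a better approximation. Our task is to carry out these steps with queries and thresholds. The graph is connected, its weights are polynomially bounded, and $D$ denotes the current matrix. As $\log\log\log n$ phases already reach a constant factor, we assume that $T=O(\log\log\log n)$.

\subsection{Distance tools}

\paragraph{Products.}
Let worker $(u,v)$ read rows $u$ and $v$. This \emph{squaring} round has load $2n$, and it makes each entry at most $\min_x(D[u,x]+D[x,v])$.

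\paragraph{Filtering.}
The following is a counterpart of the filtering step of~\cite{CDKL}.

\begin{lemma}\label{lem:filter}
Suppose that $D$ is finite and $C\log n\le k\le\sqrt n$, for a large constant $C$. In one round with load $O(n\log n)$, the leader finds thresholds that w.h.p.\ select, in each row, the $k$ smallest entries and at most $4k$ entries in all.
\end{lemma}

\begin{proof}
Order the entries of a row by value, and then by position. Sample each position with probability $C\log n/k$, and ask for the first $\lceil2C\log n\rceil$ sampled entries of each row. By Chernoff bounds, the last of them w.h.p.\ has rank between $k$ and $4k$. If its value is $x$, use threshold $x$ for the positions up to it, and $x-1$ for the later positions.
\end{proof}

\paragraph{Spanners.}
The next lemma combines the degree classes of~\cite{DFKL,CZ} with Clarkson's sampling method~\cite{Clarkson}.

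\begin{lemma}\label{lem:spanner}
Let $\tau\ge1$ be an integer, and let $A$ be a set of $O(n^{1-1/\tau})$ nodes known to the leader. Suppose that the finite entries of $D$ are polynomially bounded. In $O(1)$ rounds with load $O(n\log^3n)$, the leader w.h.p.\ reads entries that form a graph in which every $x,y\in A$ are at distance at most $12\tau D[x,y]$.
\end{lemma}

\begin{proof}
We handle the $O(\log n)$ relevant powers of two $R$ in parallel. Call $x,y\in A$ neighbors if $D[x,y]\le R$. Order $A$ at random. For each $x$, the leader asks for its first neighbor $c(x)$, which may be $x$ itself. Let $r(x)$ be the rank of $c(x)$ in the order. W.h.p., $x$ has $O(|A|\log n/r(x))$ neighbors.

A pair of neighbors has \emph{class} $i$ if $2^i\le\max\{r(x),r(y)\}<2^{i+1}$. There are $O(|A|^2\log n/2^i)$ such pairs. The leader reads a sample of them, taken with probability $p=\min\{1,2^in^{1/\tau}/|A|\}$. W.h.p.\ the sample has size $O(n\log n)$. Map each sampled pair $\{x,y\}$ to $\{c(x),c(y)\}$. The result is an unweighted graph on at most $2^{i+1}$ nodes. The leader computes a $(2\tau-1)$-spanner of it with $b=O(2^in^{1/\tau})$ edges~\cite{ADDJS}.

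A pair of class $i$ is \emph{uncovered} if its image is at distance more than $2\tau-1$ in the spanner. No sampled pair is uncovered. There are $n^{O(b)}$ possible spanners, and a fixed one with $z$ uncovered pairs avoids the sample with probability at most $e^{-pz}$. So w.h.p.\ there are $O(b\log n/p)=O(n\log n)$ uncovered pairs if $p<1$, and there are none if $p=1$. The leader reads them all with one more query.

Each spanner edge corresponds to three entries of at most $R$ that the leader has read. Any two neighbors are therefore within distance $(3(2\tau-1)+2)R\le6\tau R$. It remains to take the least $R\ge D[x,y]$, and to sum the load over all $R$ and $i$.
\end{proof}

\subsection{Algorithm description}

The algorithm runs in phases, with an integer parameter $\tau$. Initially $\tau=\lceil\log n\rceil$, and each phase replaces it by $\tau'=\max\{3,\lceil\sqrt\tau\,\rceil\}$. The random string determines nested sets $A_\tau$, which contain each node independently with probability $\min\{1,2n^{-1/\tau}\}$. Write $A=A_\tau$, $A'=A_{\tau'}$, $\rho(x)=d(x,A)$ and $\rho'(x)=d(x,A')$.

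We use two standard facts, which hold w.h.p. First, $|A|=O(n^{1-1/\tau})$. Second, each $x$ has at most $k=Cn^{1/\tau'}\log n\le\sqrt n$ nodes at distance less than $\rho'(x)$. A phase starts with the invariant
\begin{equation}\label{eq:inv}
D[x,y]=d(x,y)\ \text{ whenever }d(x,y)\le\rho(x)/2,\qquad\text{and}\qquad\min_{y\in A}D[x,y]\le2\rho(x).
\end{equation}
Initially $A=V$, and the invariant is trivial.

\begin{oframed}
\begin{enumerate}
\item For each $x$, the leader finds $p(x)\in A$ that minimizes $D[x,p(x)]$. Square twice, and apply Lemma~\ref{lem:spanner} to $A$. Let $\delta$ be the distance in the graph of all entries read in this step. One worker reads these entries, so that $D\le\delta$.\label{step:spanner}
\item For each $x$, a worker reads all entries among the $\lfloor\sqrt n\rfloor$ nodes closest to $x$ according to $\delta$.\label{step:ball}
\item Repeat a constant number of times: apply Lemma~\ref{lem:filter}, and split the rows evenly into $k$ groups. For each set of $\tau'$ groups, a worker reads the selected entries in their rows.\label{step:list}
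\item Square twice.\label{step:square}
\end{enumerate}
\end{oframed}

After $T$ phases, we run Step~\ref{step:spanner} once more and output $D$.

\subsection{Complexity}

A phase takes $O(1)$ rounds. In Step~\ref{step:list} the load is $O(\tau'n)$. Since $\tau'=O(\sqrt{\log n})$, this step uses at most $k^{\tau'}\le n^2$ workers for large $n$. All other steps use at most $n^2$ workers and load $O(n\log^3n)$.

\subsection{Correctness}

We condition on all the high-probability events above.

\begin{lemma}\label{lem:coarse}
After Step~\ref{step:spanner}, $\delta(u,v)\le a\,(d(u,v)+\rho(u))$ for all $u,v$, where $1\le a=O(\tau)$. Moreover, $D$ is a $3a$-approximation of APSP.
\end{lemma}

\begin{proof}
Consider a shortest path between two nodes of $A$, and let $x_0$ be its first node. As long as $x_i$ is not its last node, let $x_{i+1}$ be the first later node with $l_i:=d(x_i,x_{i+1})>\rho(x_i)/2$. Such a node exists because the path ends in $A$. We have $\rho(x_i)<2l_i$ and $\rho(x_{i+1})<3l_i$.

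Let $y$ be the predecessor of $x_{i+1}$ on the path. By~\eqref{eq:inv}, the four entries along $p(x_i),x_i,y,x_{i+1},p(x_{i+1})$ sum to at most $11l_i$. So after two squarings, $D[p(x_i),p(x_{i+1})]\le11l_i$. By Lemma~\ref{lem:spanner}, $\delta\le132\tau d$ on $A\times A$.

For general $u,v$, go through $p(u)$ and $p(v)$, and use $\rho(v)\le\rho(u)+d(u,v)$. This gives the first claim. For the second, either $d(u,v)\le\rho(u)/2$ and the entry is exact, or $\delta(u,v)\le3a\,d(u,v)$.
\end{proof}

\begin{lemma}\label{lem:phase}
At the end of a phase,~\eqref{eq:inv} holds for $A'$ and $\rho'$.
\end{lemma}

\begin{proof}
Let $b=4a$. We first show that after Step~\ref{step:ball}, the entry $D[x,y]$ is exact whenever $d(x,y)\le\rho'(x)/b$. By~\eqref{eq:inv} we may assume that $d(x,y)>\rho(x)/2$. Then every node $z$ on a shortest path from $x$ to $y$ has $\delta(x,z)\le3a\,d(x,y)<\rho'(x)$. At most $k$ nodes satisfy $\delta(x,z)<\rho'(x)$, so the worker of $x$ reads the entire path.

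Next, fix $v\notin A'$. Let $\Pi$ be a shortest path from $v$ of length less than $\rho'(v)$, on which all nodes $x$ have $\rho'(x)\ge\rho'(v)/b$. Two exact entries, the second being an edge of $\Pi$, advance by more than $\rho'(v)/b^2$ along $\Pi$ or reach its end. So $\Pi$ splits into $O(b^2)$ pieces whose entries are exact. If $x$ precedes $y$ on $\Pi$, then
\[
d(x,y)<\rho'(v)-d(v,x)\le\rho'(x).
\]
An exact entry $D[x,y]$ is hence among the $k$ smallest of its row. In each repetition of Step~\ref{step:list}, any $\tau'$ consecutive pieces are therefore read by a common worker, which merges them. Since $b^2=O(\tau'^4)$ and $\tau'\ge3$, a constant number of repetitions makes the entry for $\Pi$ exact.

Every shortest path from $v$ of length at most $\rho'(v)/2$ is such a path $\Pi$. This proves the first part of the invariant.

For the second part, take a shortest path from $v$ to $A'$, and let $x$ be its first node with $\rho'(x)<\rho'(v)/b$. The prefix that ends just before $x$ is again such a path $\Pi$, so its entry is exact. By Lemma~\ref{lem:coarse}, row $x$ has an entry in $A'$ of at most $b\rho'(x)<\rho'(v)$. Step~\ref{step:square} combines these two entries and the edge between them into an entry of at most $2\rho'(v)$. For $v\in A'$ the invariant is trivial.
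\end{proof}

\subsection{Conclusion}

After $T$ phases, $\tau\le\max\{3,\lceil(\log n)^{2^{-T}}\rceil\}$. By Lemmas~\ref{lem:phase} and~\ref{lem:coarse}, the output is w.h.p.\ an $O(\tau)$-approximation. This proves Theorem~\ref{thm:upper}.

\section{Discussion}

We showed that min-plus algorithms with polynomially many workers and near-linear load need $\Theta(\log\log\log n)$ rounds to approximate weighted distances within a constant factor. The obstacle is a chain of dependencies between weight scales: the relevant edges of one scale can be located only after the scale below it has been resolved.

The main open problem is still Question~\ref{q:main} for unrestricted algorithms. The two graphs of Lemma~\ref{lem:gap} give a concrete test for any proposed constant-round algorithm. They differ in one edge, and they can be distinguished in $O(T)$ rounds by reading the addresses level by level.

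It would also be interesting to enlarge the class covered by the lower bound. The proof uses monotonicity for fixed thresholds, and the fact that an entry has a short witness. Linear sketches and exact counts violate these properties, and we do not know whether they help. Finally, the hard graphs for $T$ rounds use $T+2$ distinct weights, and the proof says nothing about unweighted graphs.

\begin{thebibliography}{99}\small

\bibitem{ABP} A.~Abboud, G.~Bodwin, and S.~Pettie. A hierarchy of lower bounds for sublinear additive spanners. \emph{SIAM J. Comput.}, 2018.

\bibitem{ADDJS} I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph, and J.~Soares. On sparse spanners of weighted graphs. \emph{Discrete Comput. Geom.}, 9:81--100, 1993.

\bibitem{BKS} P.~Beame, P.~Koutris, and D.~Suciu. Communication steps for parallel query processing. \emph{J. ACM}, 2017.

\bibitem{BCCDL} H.~D. Bui, S.~Chandra, Y.-J. Chang, M.~Dory, and D.~Leitersdorf. Improved all-pairs approximate shortest paths in Congested Clique. In \emph{PODC}, 2024. arXiv:2405.02695.

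\bibitem{CDKL} K.~Censor-Hillel, M.~Dory, J.~H. Korhonen, and D.~Leitersdorf. Fast approximate shortest paths in the Congested Clique. In \emph{PODC}, 2019. arXiv:1903.05956.

\bibitem{CKKLPS} K.~Censor-Hillel, P.~Kaski, J.~H. Korhonen, C.~Lenzen, A.~Paz, and J.~Suomela. Algebraic methods in the Congested Clique. In \emph{PODC}, 2015. arXiv:1503.04963.

\bibitem{CP} K.~Censor-Hillel and A.~Paz. Computing exact distances in the Congested Clique. arXiv:1412.2667, 2014.

\bibitem{CQ} Y.-J. Chang and S.~Quek. Improved massively parallel shortest path computation. arXiv:2610.16787, 2026.

\bibitem{CZ} S.~Chechik and T.~Zhang. Constant-round near-optimal spanners in Congested Clique. In \emph{PODC}, 2022.

\bibitem{CDMV} K.~Cho, M.~Dory, Y.~Maus, and T.~de Vos. Deterministic distance approximation in MPC via improved hitting sets. arXiv:2606.03674, 2026.

\bibitem{Clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 1995.

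\bibitem{DHZ} D.~Dor, S.~Halperin, and U.~Zwick. All-pairs almost shortest paths. \emph{SIAM J. Comput.}, 29(5):1740--1759, 2000.

\bibitem{DFKL} M.~Dory, O.~Fischer, S.~Khoury, and D.~Leitersdorf. Constant-round spanners and shortest paths in Congested Clique and MPC. In \emph{PODC}, 2021.

\bibitem{DP} M.~Dory and M.~Parter. Exponentially faster shortest paths in the Congested Clique. \emph{J. ACM}, 2022. arXiv:2003.03058.

\bibitem{DKO} A.~Drucker, F.~Kuhn, and R.~Oshman. On the power of the Congested Clique model. In \emph{PODC}, 2014.

\bibitem{GO} V.~Guruswami and K.~Onak. Superlinear lower bounds for multipass graph processing. \emph{Algorithmica}, 2016.

\bibitem{Lenzen} C.~Lenzen. Optimal deterministic routing and sorting on the Congested Clique. In \emph{PODC}, 2013.

\bibitem{Rossman} B.~Rossman. On the constant-depth complexity of $k$-clique. In \emph{STOC}, 2008.

\end{thebibliography}

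\end{document}
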